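\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{result}{Result}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{A Short Cumulative Regret Analysis of the Piyavskii--Shubert Algorithm and Its Variants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the cumulative regret bounds of Gokcesu and Gokcesu for the Piyavskii--Shubert algorithm and its variants. The objective is a continuous function on $[0,1]$ that changes by at most $Ku^p$ within distance $u$ of a local extremum. We show that an evaluated point whose current neighbors are at distances $a$ and $b$ has regret at most $K(a^p+b^p)$. Adding these inequalities bounds the cumulative regret by $2K$ for every $p\geq1$ and every horizon. This treats Lipschitz continuous, Lipschitz smooth and H\"older smooth objectives at once, and improves the original bound for every $p\neq2$. It also extends the recent $2L$ bound of Ozaki and Liu beyond $L$-Lipschitz functions. The same accounting applies to concave regularities and to the variant that queries midpoints.
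\end{abstract}

\section{Introduction}
In global optimization, an unknown and possibly non-convex loss has to be minimized from its values alone. When every trial is paid for, the quality of all the queries matters, and not only that of the best one.

We consider a continuous function $f\colon[0,1]\to\mathbb{R}$ with minimum value $f_*$. An algorithm queries points $x_1,x_2,\ldots$ in turn and observes their values. The regret of a point and the cumulative regret up to time $T$ are
\[
\Delta(x)\triangleq f(x)-f_*,\qquad R_T\triangleq\sum_{t=1}^T\Delta(x_t).
\]

\section{Related works}
Piyavskii \cite{piyavskii} and Shubert \cite{shubert} proposed to query, at each step, the point where the data and a Lipschitz condition allow the lowest value. Hansen et al.\ \cite{hansen} bounded the number of steps needed to reach a given accuracy. Bouttier et al.\ \cite{bouttier} analyzed the simple regret by packing arguments, using the fact that later queries stay away from a point with large regret.

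Gokcesu and Gokcesu \cite{gg} introduced the cumulative regret analysis of the algorithm, together with the regularity condition used below. For each of three function classes, they bound the regret of a query when it is made. They then maximize the sum of these bounds over all objectives, derive a recursion for the maximum by rescaling, and solve it. They also analyze a midpoint variant, which is studied further in \cite{binary}.

The closest work is that of Ozaki and Liu \cite{ol}, who prove $R_T\leq2L$ for univariate $L$-Lipschitz functions, along with multivariate and noisy results. They show that any two queries satisfy $\Delta(x_i)+\Delta(x_j)\leq3L|x_i-x_j|$, adjoin an optimizer, sort the points and sum over adjacent pairs. Their pair inequality relies on Lipschitz continuity between arbitrary points. This has no counterpart for $p>1$, since only constants satisfy $|f(x)-f(y)|\leq K|x-y|^p$ everywhere. It is also unavailable for $p=1$ when only the extrema are regular.

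Three ingredients of our proof are therefore known. The comparison of the selected score with $f_*$ is classical. Bounding the regret of an old query through a new one appears in \cite{bouttier,ol}. Summing over the sorted queries appears in \cite{ol}. Our contribution is the invariant \eqref{eq:inv}, which needs regularity only at extrema and has the same proof for all exponents.

\section{Main results and contributions}
Throughout, $d\colon[0,1]\to[0,\infty)$ is a known continuous, strictly increasing function with $d(0)=0$. Logarithms are in base $2$.

\begin{definition}[Regularity at extrema \cite{gg}]\label{def:reg}
The objective has regularity $d$ if, for every local minimizer or maximizer $z$ of $f$,
\begin{equation}\label{eq:reg}
|f(x)-f(z)|\leq d(|x-z|)\qquad\text{for all }x\in[0,1].
\end{equation}
\end{definition}

The main result of \cite{gg} (Result 1, which collects Theorems 1--3 there) concerns $d(u)=Ku^p$ with $K>0$ and $p\geq1$. It states that the traditional variants satisfy
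\begin{equation}\label{eq:old}
R_T\leq2K\min\left(\log(4T),(1-\gamma)^{-1}\right),\qquad\gamma\triangleq(2^p-1)^{-1},
\end{equation}
and that $R_T\leq2K$ when $p=2$. The minimum in \eqref{eq:old} exceeds $1$, so both claims follow from the next statement.

\begin{result}[Traditional variants]\label{res:main}
If $f$ has regularity $d(u)=Ku^p$ with $p\geq1$, then $R_T\leq2K$ for all $T$.
\end{result}

Section \ref{sec:trad} contains the entire proof. It uses no outside result beyond the intermediate and extreme value theorems. The idea is to renew the bound on a point's regret whenever that point gets a new neighbor. Only the final partition of $[0,1]$ then enters the sum, so there is no recursion to solve.

The same idea recovers Result 2 of \cite{gg} and removes its logarithm at $p=1$.

\begin{result}[Midpoint variants]\label{res:mid}
If $f$ has regularity $d(u)=Ku^p$, then the midpoint variant has $R_T\leq(2+2^{2-p})K\leq4K$ for $p\geq1$, and $R_T\leq(2+2^p)KT^{1-p}$ for $0<p<1$.
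\end{result}

\section{Algorithmic framework}\label{sec:alg}
A \emph{gap} is an interval $[l,r]$ between two consecutive evaluated points. Each gap offers at most one \emph{candidate} $x\in(l,r)$, which has a \emph{score} $s$. The \emph{best value} is the lowest value of $f$ observed so far. Ties are broken arbitrarily.
\begin{enumerate}
\item Evaluate $0$ and $1$.
\item While some candidate has a score below the best value, evaluate a candidate with the lowest score. This splits its gap in two.
\item If no such candidate is left, repeat a point with the best value forever.
\end{enumerate}

\begin{definition}[Traditional candidate \cite{gg}]
The candidate $x$ of a gap $[l,r]$ and its score $s$ are given by
\begin{equation}\label{eq:cand}
s=f(l)-d(x-l)=f(r)-d(r-x),\qquad l<x<r.
\end{equation}
There is at most one solution. If there is none, the gap has no candidate.
\end{definition}

For $d(u)=Lu$, this is the original Piyavskii--Shubert rule.

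\begin{remark}
Step 2 compares scores with the current best value, as the proofs in \cite{gg} do. The pseudocode there makes this comparison only when a candidate is created, so it may make additional queries after an exact minimizer has been found. Section \ref{sec:obsolete} proves the bounds of \cite{gg} for that reading as well.
\end{remark}

\section{Regret analysis of the traditional variants}\label{sec:trad}
Let $f$ have regularity $d$. We begin with the usual property of the scores.

\begin{lemma}\label{lem:score}
Every candidate evaluated in Step 2 has score $s\leq f_*$, and Step 3 incurs no regret.
\end{lemma}
\begin{proof}
Both claims are immediate once the best value equals $f_*$. Until then, a global minimizer $x_*$ lies inside a gap $[l,r]$ with $f(l),f(r)>f_*$. The function $\phi(x)=f(l)-d(x-l)$ decreases and $\psi(x)=f(r)-d(r-x)$ increases. By \eqref{eq:reg}, both are at most $f_*$ at $x_*$. Hence
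\[
\psi\leq f_*\ \text{ on }[l,x_*],\qquad\phi\leq f_*\ \text{ on }[x_*,r].
\]
In particular, $\phi(l)>\psi(l)$ and $\phi(r)<\psi(r)$. So the two functions cross in $(l,r)$, and by the display they do so at a height of at most $f_*$. This gives a candidate with score at most $f_*$, which is below the best value. Thus Step 2 continues, and the score it selects is at most $f_*$.
\end{proof}

Next, we bound the regrets of a new query and of its two neighbors.

\begin{lemma}\label{lem:split}
Suppose that Step 2 evaluates $x$ in the gap $[l,r]$, and let $a=x-l$ and $b=r-x$. Then
\[
\Delta(l)\leq d(a),\qquad\Delta(x)\leq d(a)+d(b),\qquad\Delta(r)\leq d(b).
\]
\end{lemma}
\begin{proof}
The two outer inequalities are \eqref{eq:cand} combined with $s\leq f_*$. For the middle one, let $z$ maximize $f$ on $[l,r]$. It suffices to show $\Delta(z)\leq d(a)+d(b)$, which we already know if $z\in\{l,r\}$. Otherwise, $z$ is a local maximizer. Since $(z-l)+(r-z)=a+b$, we have $z-l\leq b$ or $r-z\leq a$. By \eqref{eq:reg}, we get $\Delta(z)\leq\Delta(l)+d(b)$ in the first case and $\Delta(z)\leq\Delta(r)+d(a)$ in the second. Both bounds are at most $d(a)+d(b)$.
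\end{proof}

\begin{theorem}\label{thm:main}
Let $g_1,\ldots,g_n$ be the lengths of the gaps after $T\geq2$ queries. Then
\[
R_T\leq2\sum_{i=1}^nd(g_i).
\]
In particular, $R_T\leq2K$ when $d(u)=Ku^p$ and $p\geq1$.
\end{theorem}
\begin{proof}
We claim that, from Step 1 on, every evaluated point $y$ satisfies
\begin{equation}\label{eq:inv}
\Delta(y)\leq\sum_{\text{current gaps }I\text{ with endpoint }y}d(|I|).
\end{equation}
After Step 1, this reads $\Delta(0),\Delta(1)\leq d(1)$, which follows from \eqref{eq:reg} at a global minimizer. Splitting $[l,r]$ at $x$ affects \eqref{eq:inv} only for $y\in\{l,x,r\}$, and Lemma \ref{lem:split} proves it for these three points. The claim follows.

Now add \eqref{eq:inv} over the evaluated points. Each gap appears twice, and the repeated queries of Step 3 cost nothing. This gives the first bound. For $p\geq1$, we have $\sum_ig_i^p\leq\sum_ig_i=1$, which gives the second.
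\end{proof}

Since $R_1\leq R_2$, this completes the proof of Result \ref{res:main}. The form of $d$ was used only in the last line, so other regularities follow as well.

\begin{corollary}
The traditional variant has $R_T\leq2d(1)$ if $d$ is convex, and $R_T\leq2Td(1/T)$ if $d$ is concave. In particular, $R_T\leq2KT^{1-p}$ when $d(u)=Ku^p$ and $0<p<1$.
\end{corollary}
\begin{proof}
We have $R_1\leq d(1)$, so let $T\geq2$. For convex $d$, use $d(g_i)\leq g_id(1)$. For concave $d$, Jensen's inequality gives $\sum_id(g_i)\leq nd(1/n)$. This is at most $Td(1/T)$, because $n\leq T$ and $d(u)/u$ is nonincreasing.
\end{proof}

\section{Regret analysis of the midpoint variants}
These are the ``simpler'' variants of \cite{gg}. They differ only in their candidates and scores.

\begin{definition}[Midpoint candidate \cite{gg}]
A gap $[l,r]$ has a candidate if $|f(l)-f(r)|\leq d(r-l)$. The candidate is its midpoint, and the score is $\min(f(l),f(r))-d((r-l)/2)$.
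\end{definition}

Whenever $|f(l)-f(r)|\leq d(r-l)$, we have
\begin{equation}\label{eq:max}
\max_{[l,r]}\Delta\leq\min(\Delta(l),\Delta(r))+d(r-l).
\end{equation}
This is the hypothesis itself if the maximum is at an endpoint, and it follows from \eqref{eq:reg} otherwise.

\begin{theorem}\label{thm:mid}
Let $f$ have regularity $d$, and let $g_1,\ldots,g_n$ be the lengths of the gaps after $T\geq3$ queries of the midpoint variant. Then all $g_i\leq1/2$, and
\[
R_T\leq\sum_{i=1}^n\bigl(2d(g_i)+d(2g_i)\bigr).
\]
\end{theorem}
\begin{proof}
At any time, take a global minimizer $x_*$, choosing an evaluated one if possible, and a gap $[l,r]$ that contains it. By \eqref{eq:reg}, both end values lie in $[f_*,f_*+d(r-l)]$, so the gap has a candidate. Applying \eqref{eq:reg} to the end nearer to $x_*$ shows that its score is at most $f_*$. The inequality is strict if $x_*$ has been evaluated. In either case, this score is below the best value. Hence Step 2 never ends, and it always selects a score of at most $f_*$. The third query is $1/2$, so all $g_i\leq1/2$.

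Suppose that $x$ splits a gap $[l,r]$ of length $2h$, where $f(l)\leq f(r)$ by symmetry. The bound on the score gives $\Delta(l)\leq d(h)$. Then \eqref{eq:max} gives $\Delta(x),\Delta(r)\leq d(h)+d(2h)$. Assign $l$ and $x$ to the gap $[l,x]$ and $r$ to the gap $[x,r]$, canceling any earlier assignments of $l$ and $r$. The other gaps can only lose points. So, from the first split on, every evaluated point is assigned to a current gap, and the points assigned to a gap of length $g$ have total regret at most $2d(g)+d(2g)$. Summing over the gaps gives the bound.
\end{proof}

For $d(u)=Ku^p$, the bound equals $(2+2^p)K\sum_ig_i^p$. The sum is at most $2^{1-p}$ for $p\geq1$, and at most $T^{1-p}$ for $p<1$. Together with $R_1\leq R_2\leq2K$, this proves Result \ref{res:mid}.

\begin{remark}
Let $q=2^{1-p}$ and $v=T^{1-p}$. The bound in \cite[Result 2]{gg} is $K+2K(qv-1)/(q-1)$, read as a limit at $p=1$. It increases with $T$ and equals $3K$ at $T=1$, which exceeds $R_1$. For $p\geq1$ and $T\geq2$, it is at least $(3+2q)K$, whereas ours is $(2+2q)K$. For $p<1$ and $T\geq2$, it exceeds ours by $K+2K(v-q)/(q(q-1))>0$. So it follows in all cases.
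\end{remark}

\section{Extensions}
This section covers two other readings of the setting in \cite{gg}. It is not needed for Results \ref{res:main} and \ref{res:mid}.

\subsection{Keeping obsolete candidates}\label{sec:obsolete}
Suppose that a candidate is put on a list if its score is below the best value at its creation, and that the lowest-scoring listed candidate is evaluated until the list is empty. The best value never increases, so the list contains every candidate that Step 2 could select. The two algorithms therefore agree until Step 2 ends. For the midpoint variant this never happens. For the traditional variant we have the following.

\begin{theorem}
If $f$ has regularity $d(u)=Ku^p$ with $p\geq1$, then the list version of the traditional variant has $R_T\leq K\max(2,2^{3-p})$. This bound equals $2K$ for $p\geq2$, and it implies \eqref{eq:old} for all $p\geq1$.
\end{theorem}
\begin{proof}
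Scale so that $K=1$. By Theorem \ref{thm:main}, we may assume that Step 2 ends, and we consider the gaps at that moment. A minimizer has been evaluated, and all remaining scores are at least $f_*$. By \eqref{eq:cand}, a candidate created by a split has a higher score than its parent, since it is closer to the endpoint that their gaps share. So nothing more is listed, and each gap receives at most one additional query.

Let $w$ be such a query, in a gap of length $g$. One end of that gap has regret at most $g^p$, by Lemma \ref{lem:split} (or by \eqref{eq:reg} if the gap is $[0,1]$). By \eqref{eq:cand}, its end values differ by at most $g^p$. Hence \eqref{eq:max} gives $\Delta(w)\leq2g^p$. Together with \eqref{eq:inv}, this yields $R_T\leq4\sum_ig_i^p$, which is at most $2^{3-p}$ if all $g_i\leq1/2$.

Otherwise, one gap has length $G>1/2$. The evaluated minimizer is not in its interior, so one of its ends $y$ has $\Delta(y)\leq(1-G)^p$ by \eqref{eq:reg}. Use this bound for $y$ in place of \eqref{eq:inv}. By \eqref{eq:max}, an additional query in this gap costs at most $(1-G)^p+G^p$. The gap contributes one more $G^p$ through \eqref{eq:inv} at its other end, and the remaining gaps contribute at most $4(1-G)^p$ in total. Thus
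\[
R_T\leq2G^p+6(1-G)^p\leq\max(2^{3-p},2),
\]
by convexity in $G\in[1/2,1]$.

Finally, $\max(2,2^{3-p})\leq4\leq2\log(4T)$. For $p>1$ and $c=2^p$, we also have $2(1-\gamma)^{-1}=2(c-1)/(c-2)\geq\max(2,8/c)$, because $c^2-5c+8>0$.
\end{proof}

\subsection{Regularity at interior extrema only}
An $L$-Lipschitz function has regularity $d(u)=Lu$. If instead $|f'(x)-f'(y)|\leq Kp|x-y|^{p-1}$, then integrating from a zero of $f'$ gives \eqref{eq:reg} with $d(u)=Ku^p$ at every \emph{interior} extremum. Lipschitz smoothness with constant $H$ is the case $p=2$, $K=H/2$, where our bound reads $R_T\leq H$.

Interior extrema suffice for the traditional variant, with one trivial exception. Lemmas \ref{lem:score} and \ref{lem:split} use \eqref{eq:reg} only at interior points, so nothing changes unless $0$ or $1$ is a global minimizer. In that case, the best value equals $f_*$ from Step 1 on, and no candidate becomes obsolete. If a split occurs, Lemma \ref{lem:split} establishes \eqref{eq:inv} at the first split, and $R_T\leq2K$ follows as before. If none occurs, the total regret is $|f(0)-f(1)|$. Smoothness alone cannot bound this quantity, as linear functions show.

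\section{Limitations}
The proof is univariate, and it assumes exact evaluations and a known regularity. We do not revisit the extensions in \cite{gg} that relax these assumptions, and we do not claim that our constants are optimal.

We also assume that $f$ is continuous. This holds for all three function classes in \cite[Theorems 1--3]{gg}, and \eqref{eq:old} is false without it. To see this, let $d(u)=u$ and $f(1/3)=0$, and let the rest of the graph of $f$ be a dense subset of $\{(x,y):0<y<|x-1/3|\}$. Then $1/3$ is the only local extremum, and \eqref{eq:reg} holds. For a power of two $N$, we may prescribe $f=1/(4N)$ on the grid $\{j/N\}$ and $f(x)=|x-1/3|/2$ at its $N$ midpoints. These points are then the first $2N+1$ queries, and their total regret is of order $N$.

\section{Conclusion}
In the traditional Piyavskii--Shubert variants, the regret of every evaluated point is bounded in terms of the two gaps currently beside it. Since the gaps partition $[0,1]$, the cumulative regret is at most $2K$ for every regularity $Ku^p$ with $p\geq1$. This one invariant replaces the three recursions of the original analysis and gives a bound that depends on neither the exponent nor the horizon.

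\begin{thebibliography}{9}
\bibitem{piyavskii} S.~A. Piyavskii, ``An algorithm for finding the absolute extremum of a function,'' \emph{USSR Computational Mathematics and Mathematical Physics}, vol.~12, no.~4, pp.~57--67, 1972.
\bibitem{shubert} B.~O. Shubert, ``A sequential method seeking the global maximum of a function,'' \emph{SIAM Journal on Numerical Analysis}, vol.~9, no.~3, pp.~379--388, 1972.
\bibitem{hansen} P.~Hansen, B.~Jaumard, and S.-H. Lu, ``On the number of iterations of Piyavskii's global optimization algorithm,'' \emph{Mathematics of Operations Research}, vol.~16, no.~2, pp.~334--350, 1991.
\bibitem{bouttier} C.~Bouttier, T.~Cesari, M.~Ducoffe, and S.~Gerchinovitz, ``Regret analysis of the Piyavskii--Shubert algorithm for global Lipschitz optimization,'' arXiv:2002.02390, 2020.
\bibitem{gg} K.~Gokcesu and H.~Gokcesu, ``Cumulative regret analysis of the Piyavskii--Shubert algorithm and its variants for global optimization,'' arXiv:2108.10859, 2021; also in \emph{Proc.\ AAAI}, 2024. Statement numbers refer to the arXiv version.
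\bibitem{binary} K.~Gokcesu and H.~Gokcesu, ``Low regret binary sampling method for efficient global optimization of univariate functions,'' arXiv:2201.07164, 2022.
\bibitem{ol} Y.~Ozaki and C.~Liu, ``Cumulative regret analysis of the Piyavskii--Shubert algorithm in Lipschitz bandits,'' arXiv:2611.40477, 2026.
\end{thebibliography}

\end{document}
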